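# Lower Bounds of Sharp Order for Lipschitz Constants of Best Approximation in Continuous Function Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $G$ be an $n$-dimensional subspace of the real space $C_0(T)$, $n\ge2$, on which $m$ point evaluations are nonzero and pairwise nonproportional. We prove that the Hausdorff Lipschitz constant of the metric projection onto $G$ is at least $m/(5n)$. For all $m\ge n\ge2$ we construct such a subspace with constant at most $6m/n$, so the order is sharp in both parameters. For $n=2$ the least possible constant is asymptotic to $m/\pi$, and this asymptotic value is attained by subspaces with arbitrarily small strong unicity constant. The lower bounds also hold for every selection of the metric projection, the first when $T$ has no isolated points and the second for every $T$.

**Keywords**—Lipschitz constants, Metric projections, Metric selections, Strong uniqueness, Norming sets.

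## 1. INTRODUCTION

Two constants describe how well a minimization problem is posed. One compares the error of a feasible point with its excess over the optimal value. The other measures how far the solution set moves when the data change. This paper determines how good these constants can be for best uniform approximation.

Let $T$ be a locally compact Hausdorff space, and let $C_0(T)$ be the space of real continuous functions on $T$ vanishing at infinity, with the supremum norm. For an $n$-dimensional subspace $G$, put
$$P_G(f):=\{g\in G:\|f-g\|=\operatorname{dist}(f,G)\}.$$
The uniform Hausdorff strong unicity constant and the Lipschitz constant of $P_G$ are
$$\Gamma:=\inf_{f\in C_0(T),\ g\in G\setminus P_G(f)}\frac{\|f-g\|-\operatorname{dist}(f,G)}{\operatorname{dist}(g,P_G(f))},\qquad \Lambda:=\sup_{f\ne h}\frac{\mathrm H(P_G(f),P_G(h))}{\|f-h\|},$$
where $\mathrm H$ is the Hausdorff distance. By Cheney [1] and Park [2],
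$$\Lambda\le 2/\Gamma. \tag{1}$$
A *metric selection* is a map $s$ with $s(f)\in P_G(f)$ for all $f$. We write $\operatorname{Lip}(s)$ for its Lipschitz constant.

Bartelt and Li [3] computed both constants for $G=\operatorname{span}\{g_1\}$ when $\{x:g_1(x)\neq0\}$ is compact. If $\|g_1\|=1$, $g_1$ has no zeros, and $T$ has at least two points, their formulas are
$$\Gamma=\inf_x|g_1(x)|,\qquad \Lambda=\frac{2}{\inf_{x\ne y}(|g_1(x)|+|g_1(y)|)}. \tag{2}$$
In particular, $\Gamma=\Lambda=1$ is possible on every compact $T$, however large.

In higher dimensions there is an obstruction that (2) does not reveal. Let $m(G)$ be the number of distinct hyperplanes of $G$ of the form $\{g\in G:g(x)=0\}$. Equivalently, $m(G)$ counts the nonzero point evaluations on $G$ up to proportionality. We always have $m(G)\ge n$, and $m(G)=1$ when $n=1$. Let $\Lambda(n,m)$ be the infimum of $\Lambda$ over all $T$ and all $G$ with $\dim G=n$ and $m(G)=m$. Our main results are
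$$\frac{m}{5n}\le\Lambda(n,m)\le\frac{6m}{n}\quad(m\ge n\ge2),\qquad \lim_{m\to\infty}\frac{\Lambda(2,m)}{m}=\frac1\pi. \tag{3}$$

The qualitative form of this obstruction is known. Cline [4] showed that $\Lambda=\infty$ for Haar spaces of dimension at least two on infinite compact sets. Li [5] proved that $\Gamma>0$ and $\Lambda<\infty$ are each equivalent to compactness of $\{x:g(x)\ne0\}$ for all $g\in G$. This condition forces $m(G)<\infty$. For finite $T$, Lipschitz continuity of the strict best approximation was established in [6,7].

The closest quantitative results concern interpolation. For finite $T$, let $\kappa$ be the largest norm of a Lagrange fundamental function for interpolation from $G$ at $n$ points. This number is also called the circuit imbalance. Dadush, Eisenbrand, Pinchasi, Rothvoss and Singer [8] proved that $m(G)=O(n^4\kappa)$, and Kroeker and Lund [9] improved this to $O(n^2\kappa)$. Thus some interpolation operator has norm at least of order $m(G)/n^2$.

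Such estimates do not by themselves bound $\Lambda$ from below. Already in (2), one bad point makes $\Gamma$ small, while two are needed to make $\Lambda$ large. Proposition 13 gives two-dimensional spaces for which $\Lambda$ is asymptotically as small as possible, although $\kappa$ and $1/\Gamma$ are arbitrarily large. In general, $\Lambda$ controls the norm of $g\in G$ only through its values at $n+1$ points. We prove that this weaker control suffices. The proof integrates the divergence of a bounded vector field on $G$, scaled at each point by the first level at which the small evaluations become linearly dependent.

We work under the following assumption, except when constructing examples. If $m(G)$ is finite, one may take $m=m(G)$. Otherwise $m$ may be taken arbitrarily large.

**ASSUMPTION 1.** *The subspace $G$ has dimension $n\ge2$, and $x_1,\dots,x_m\in T$ are points such that the functionals $a_i(g):=g(x_i)$ are nonzero, are pairwise nonproportional, and span $G^*$.*

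Section 2 bounds $m$ in terms of a norming constant. Section 3 derives (3), with consequences for strong unicity, convex sets and metric selections. The test functions and extremal subspaces used there are constructed in Section 4.

## 2. NORMING SETS

We first find points of small norm in a family of polytopes. We then assemble these points into a vector field and estimate the integral of its divergence from both sides.

Call $E\subset\{1,\dots,m\}$ *dependent*, *independent* or *spanning* if the family $(a_i)_{i\in E}$ has that property in $G^*$. Call $E$ *$R$-norming* if
$$\|g\|\le R\max_{i\in E}|a_i(g)|\qquad\text{for all }g\in G.$$
For $y\in G$, define $E(y):=\{i:|a_i(y)|\le1\}$ and
$$Q(y):=\big\{g\in G:\ \min\{a_i(y),1\}\le a_i(g)\le\max\{a_i(y),-1\}\ \text{ for }1\le i\le m\big\}. \tag{4}$$
This is a compact polytope containing $y$. For $i\in E(y)$, the constraint is $a_i(g)=a_i(y)$. For the other indices, $a_i(g)$ must lie between $\operatorname{sgn}a_i(y)$ and $a_i(y)$.

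The first lemma adapts the usual duality argument for Hoffman's error bound [10].

**LEMMA 2.** *Let $E\subset E(y)$, possibly empty, and suppose that every spanning set containing $E$ is $R$-norming. Then $Q(y)$ contains an element of norm at most $R$.*

**PROOF.** Let $g$ have least norm in $Q(y)$. We may assume $g\ne0$. By separation, there is $\ell\in G^*$ with $\|\ell\|=1$ and $\ell(g)=\|g\|$ such that $g$ minimizes $\ell$ on $Q(y)$. Linear programming duality gives $\ell=\sum_i\lambda_ia_i$, where $\lambda_i>0$ only if the $i$th lower bound in (4) is active, and $\lambda_i<0$ only if the upper bound is active. The lower bounds are at most $1$ and the upper bounds are at least $-1$. Hence
$$\lambda_ia_i(g)\le|\lambda_i|\qquad\text{for all }i. \tag{5}$$
For $i\in E$ both bounds are active, so the sign of $\lambda_i$ is unrestricted.

Choose such a representation with $J:=\{i\notin E:\lambda_i\ne0\}$ as small as possible. Then $(a_i)_{i\in J}$ is independent modulo $W:=\operatorname{span}\{a_i:i\in E\}$. Otherwise we could subtract a multiple of a linear relation supported on $E\cup J$ until a first coefficient in $J$ vanished, preserving all sign restrictions.

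Extend $J$ to a set $J'$ that gives a basis of $G^*/W$. The set $E\cup J'$ is spanning, hence $R$-norming. By the Hahn–Banach theorem,
$$\ell=\sum_{i\in E\cup J'}\mu_ia_i\qquad\text{with}\qquad\sum_i|\mu_i|\le R.$$
Comparing the two representations modulo $W$ gives $\mu_i=\lambda_i$ on $J'$. So $\mu_ia_i(g)\le|\mu_i|$ on $J'$ by (5). The same inequality holds on $E$, where $|a_i(g)|\le1$. Summing gives $\|g\|=\ell(g)\le R$. ∎

By John's theorem [11], $G$ has a Euclidean norm with
$$\|g\|\le\|g\|_2\le\sqrt n\,\|g\|. \tag{6}$$
We use its inner product to identify functionals with vectors. Then $\|a_i\|_2\le1$. For $m>n$, define
$$\tau(z):=\min_{E\text{ dependent}}\ \max_{i\in E}|a_i(z)|,\qquad k(z):=\operatorname{card}\{i:|a_i(z)|<\tau(z)\}.$$
The function $\tau$ is $1$-Lipschitz for $\|\cdot\|_2$. The set counted by $k(z)$ is independent, so $k(z)\le n$. By Assumption 1, every dependent set has at least three elements and has rank at least two. Hence $Z:=\{z:\tau(z)=0\}$ is a finite union of subspaces of codimension at least two.

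We will use the following elementary fact twice. If a continuous map between finite-dimensional normed spaces agrees at each point with one of finitely many affine maps, then its Lipschitz constant is at most the largest of theirs. Indeed, its restriction to any segment is piecewise affine.

**LEMMA 3.** *Suppose that $m>n$ and every dependent spanning set is $R$-norming. Then there is a locally Lipschitz map $v:G\setminus Z\to G$ such that*
$$\|v(z)\|_2\le\sqrt n\,R\quad\text{everywhere},\qquad \operatorname{div}v(z)\ge\frac{k(z)}{2\tau(z)}\quad\text{almost everywhere}.$$

**PROOF.** Let $V(y)$ be the unique point of $Q(y)$ of least Euclidean norm. By Hoffman's theorem [10], nonempty solution sets of a fixed system of linear inequalities depend Lipschitz continuously, in the Hausdorff distance, on the right-hand side. Thus $Q$ is continuous, and so is $V$.

Fix $y$, and choose a maximal independent subset $I$ of $\{i:a_i(V(y))=a_i(y)\}$. The latter set contains $E(y)$. Every active constraint outside it has the form $a_j(V(y))=s_j$ with $s_j=\pm1$. Choose a set $J$ of these indices so that $(a_i)_{i\in I\cup J}$ is a basis of the span of all active functionals.

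By minimality, $V(y)$ belongs to that span. If $(b_i)_{i\in I\cup J}$ is the biorthogonal basis of the span, then
$$V(y)=\Pi y+b,\qquad\text{where}\quad \Pi z:=\sum_{i\in I}a_i(z)b_i,\quad b:=\sum_{j\in J}s_jb_j. \tag{7}$$
We have $\operatorname{tr}\Pi=\operatorname{card}I$, and $a\circ\Pi=a$ for $a\in\operatorname{span}\{a_i:i\in I\}$. Moreover,
$$a_j\in\operatorname{span}\{a_i:i\in I\}\qquad\text{for all }j\in E(y). \tag{8}$$
There are finitely many triples $(I,J,(s_j))$, so $V$ is Lipschitz.

Define
$$v(z):=V\big(z/\tau(z)\big).$$
This map is locally Lipschitz off $Z$. The set $E(z/\tau(z))$ is dependent by the definition of $\tau$. Lemma 2 and (6) therefore give $\|v(z)\|_2\le\sqrt nR$.

Fix a triple, and consider the Borel set of those $z\notin Z$ for which (7) and (8) hold at $y=z/\tau(z)$. These finitely many sets cover $G\setminus Z$. Two locally Lipschitz maps have the same derivative almost everywhere on the set where they agree [12]. So, almost everywhere on our set, we may differentiate $\Pi z/\tau(z)+b$ in place of $v$.

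For almost every $z$, the numbers $|a_i(z)|$ are positive and distinct. Then $E(z/\tau(z))$ consists of $k(z)$ independent indices and one more index $j$, and $\tau=|a_j|$ near $z$. By (8), $a_j(\Pi z)=a_j(z)$ and $\operatorname{card}I\ge k(z)$. Consequently,
$$\operatorname{div}v(z)=\frac{\operatorname{tr}\Pi}{\tau(z)}-\frac{\operatorname{sgn}(a_j(z))\,a_j(\Pi z)}{\tau(z)^2}=\frac{\operatorname{card}I-1}{\tau(z)}\ge\frac{k(z)-1}{\tau(z)}.$$
A dependent set has at least three elements, so $k(z)\ge2$. Hence $k(z)-1\ge k(z)/2$. ∎

We can now bound the number of functionals.

**THEOREM 4.** *If every spanning set of $n+1$ indices is $R$-norming, then $m\le n+4nR$.*

**PROOF.** We may assume $m>n$. Every dependent spanning set contains a spanning set of $n+1$ indices, so Lemma 3 applies. Let $\gamma$ be the standard Gaussian measure on $(G,\|\cdot\|_2)$.

First we show that
$$\int\frac{k}{\tau}\,d\gamma\le2nR. \tag{9}$$
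Put $\zeta_\epsilon:=\min\{1,\max\{0,\tau/\epsilon-1\}\}$. The field $\zeta_\epsilon v$, extended by zero to $Z$, is bounded and locally Lipschitz, and its derivative grows at most linearly. Gaussian integration by parts gives
$$\begin{aligned}\int\zeta_\epsilon\operatorname{div}v\,d\gamma&=\int\zeta_\epsilon\langle z,v\rangle\,d\gamma-\int\langle\nabla\zeta_\epsilon,v\rangle\,d\gamma\\ &\le nR+\frac{\sqrt nR}{\epsilon}\,\gamma\{\tau\le2\epsilon\},\end{aligned}$$
where we used $\int\|z\|_2\,d\gamma\le\sqrt n$. If $\tau(z)\le2\epsilon$, then two independent functionals $a_i,a_j$ have absolute value at most $2\epsilon$ at $z$. Hence $\gamma\{\tau\le2\epsilon\}=O(\epsilon^2)$. Letting $\epsilon\downarrow0$, we obtain (9) from Lemma 3 and monotone convergence.

Next, put $c:=\sqrt{\pi/2}\,/\log2<2$. We claim that, for each $i$,
$$\int_{\{|a_i|<\tau\}}\Big(1+\frac c\tau\Big)\,d\gamma\ge1. \tag{10}$$
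Let $e:=a_i/\|a_i\|_2$, and let $\varphi$ be the standard normal density on $\mathbb R$. Since $Z$ has codimension at least two, $\tau(w)>0$ for almost every $w\in e^\perp$. Fix such a $w$ and set
$$t_0:=\inf\{t>0:\tau(w+te)\le t\}\in(0,\infty].$$
For $0<t<t_0$ we have $|a_i(w+te)|\le t<\tau(w+te)$. These points therefore lie in the domain of integration in (10).

If $t_0<\infty$, then $\tau(w+t_0e)=t_0$. The Lipschitz property gives $\tau(w+te)\le2t_0-t$ on $(0,t_0)$, and so
$$c\int_0^{t_0}\frac{\varphi(t)}{\tau(w+te)}\,dt\ge c\,\varphi(t_0)\log2=\sqrt{\pi/2}\,\varphi(t_0)\ge\int_{t_0}^\infty\varphi(t)\,dt.$$
The last inequality follows from $\varphi(t_0+t)\le\varphi(t_0)\exp(-t^2/2)$ for $t\ge0$. Thus
$$\int_0^{t_0}\Big(1+\frac c{\tau(w+te)}\Big)\varphi(t)\,dt\ge\frac12,$$
and this is also true when $t_0=\infty$. The same estimate holds with $-e$ in place of $e$. Adding the two estimates and integrating over $w$ proves (10).

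Finally, sum (10) over $i$ and use $k\le n$ and (9):
$$m\le\int k\,d\gamma+c\int\frac k\tau\,d\gamma\le n+4nR.\qquad∎$$

Every spanning set is $n\kappa$-norming. So Theorem 4 contains the real case of the estimate $m=O(n^2\kappa)$ of [9].

## 3. LIPSCHITZ CONSTANTS

Proposition 11 below shows that $\Lambda$ is a norming constant for spanning sets of $n+1$ points. Combined with Theorem 4, it gives the first main result.

**THEOREM 5.** *Under Assumption 1,*
$$\Lambda\ge\frac m{5n}.$$
*For all integers $m\ge n\ge2$ there is an $n$-dimensional subspace $G$ of $(\mathbb R^m,\|\cdot\|_\infty)$ with $m(G)=m$ and $\Lambda\le6m/n$.*

**PROOF.** Suppose $\Lambda<\infty$. By Proposition 11(a), Theorem 4 applies with $R=\Lambda$. Since $P_G(g)=\{g\}$ for $g\in G$, we have $\Lambda\ge1$. Hence $m\le n+4n\Lambda\le5n\Lambda$. The second assertion is contained in Proposition 12. ∎

Inequality (1) and Proposition 12 give the corresponding statement for error estimates.

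**COROLLARY 6.** *For $m\ge n\ge2$, the supremum of $\Gamma$ over all $T$ and all $G$ with $\dim G=n$ and $m(G)=m$ lies between $n/(3m)$ and $10n/m$.*

Constraining the approximants cannot avoid the lower bound. This applies in particular to the polyhedral sets discussed in [3].

**COROLLARY 7.** *Let $K\subset C_0(T)$ be a closed convex set whose affine hull is a translate of $G$. Then the Hausdorff Lipschitz constant of $P_K$ is at least $m/(5n)$.*

**PROOF.** After a translation, $0$ is an interior point of $K$ relative to $G$. Every element of $P_G(f)$ has norm at most $2\|f\|$, so $P_K=P_G$ near $0$. Since $P_G$ is positively homogeneous, its Lipschitz constant on any neighborhood of $0$ equals $\Lambda$. ∎

**COROLLARY 8.** *If $T$ has no isolated points, then every metric selection $s$ satisfies $\operatorname{Lip}(s)\ge m/(5n)$.*

**PROOF.** Repeat the proof of Theorem 5 with Proposition 11(b) in place of 11(a). ∎

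For $n=2$ we can determine the asymptotically best constant, and no hypothesis on $T$ is needed for selections. We use the Blaschke–Santaló inequality [11]: an origin-symmetric planar convex body $B$ and its polar satisfy $\operatorname{area}(B)\operatorname{area}(B^\circ)\le\pi^2$.

**THEOREM 9.** *Let $n=2$ and $m\ge6$. Let $L$ be either $\Lambda$ or the Lipschitz constant of a metric selection. Then $L\ge m/\pi-3\sqrt m$. Moreover,*
$$\frac m\pi-3\sqrt m\le\Lambda(2,m)\le\frac2{\sin(2\pi/m)}.$$

**PROOF.** The upper bound is proved in Proposition 13. For the lower bound we may assume $L<\infty$ and $m>2\pi\sqrt m$.

Use the Euclidean structure (6), and write $\|\cdot\|_*$ for the norm of $G^*$. Choose Euclidean unit vectors $e_i=\pm a_i/\|a_i\|_2$ lying in a half-plane, and number them in angular order. Extend the sequence by $e_{i+m}=-e_i$. Let $\theta_i>0$ be the angle from $e_i$ to $e_{i+1}$, so that $\sum_{i=1}^m\theta_i=\pi$. With $\perp$ denoting rotation by a right angle, put
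$$b_i:=\frac{e_i}{\|e_i\|_*},\quad g_i:=\frac{e_i^\perp}{\|e_i^\perp\|},\quad \alpha_i:=|b_{i+1}(g_i)|,\quad \beta_i:=|b_i(g_{i+1})|.$$
Then $g_i(x_i)=0$ and $\|g_i\|=1$. Also $|a_j(g)|\le|b_j(g)|$ for every $g\in G$, since $\|a_j\|_*\le1$. Apply Proposition 11(c) to $g_i$ and the points $x_{i-1},x_i,x_{i+1}$, with indices modulo $m$. This gives
$$\beta_{i-1}+\alpha_i\ge2/L. \tag{11}$$

Since $b_i(g_i)=0$, the product rule for determinants gives
$$\alpha_i\beta_i=|\det(b_i,b_{i+1})|\,|\det(g_i,g_{i+1})|.$$
Let $B$ be the unit ball of $G$. The $2m$ triangles $\pm\operatorname{conv}\{0,g_i,g_{i+1}\}$ lie in $B$ and have disjoint interiors. The same holds in $B^\circ$ for the triangles formed from the $b_i$. By the Cauchy–Schwarz and Blaschke–Santaló inequalities,
$$\sum_{i=1}^m\sqrt{\alpha_i\beta_i}\le\sqrt{\operatorname{area}(B)\operatorname{area}(B^\circ)}\le\pi. \tag{12}$$

By (6), the values of either $\|\cdot\|$ or $\|\cdot\|_*$ at two Euclidean unit vectors making an angle $\theta$ have ratio at most $1+\sqrt2\,\theta$. Since
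$$\frac{\alpha_i}{\beta_i}=\frac{\|e_i\|_*\,\|e_{i+1}^\perp\|}{\|e_{i+1}\|_*\,\|e_i^\perp\|},$$
both $\alpha_i$ and $\beta_i$ are at most $(1+\sqrt2\,\theta_i)\sqrt{\alpha_i\beta_i}$.

At most $\pi\sqrt m$ of the angles exceed $1/\sqrt m$. So at least $m-2\pi\sqrt m$ indices $i$ satisfy $\theta_{i-1},\theta_i\le1/\sqrt m$. Summing (11) over these indices and using (12), we get
$$\frac2L\,(m-2\pi\sqrt m)\le2\pi\big(1+\sqrt{2/m}\big).$$
Therefore
$$L\ge\frac{(m-2\pi\sqrt m)(1-\sqrt{2/m})}{\pi}\ge\frac m\pi-3\sqrt m.\qquad∎$$

Two questions are not settled here. We do not determine the best constant in Theorem 5 for $n\ge3$. Nor do we know whether Corollary 8 remains true, with some absolute constant, when $n\ge3$ and $T$ has isolated points.

## 4. CONSTRUCTION OF FUNCTIONS AND SUBSPACES

We begin with the test functions. As in [3, Proposition 15], they are built from Urysohn functions with disjoint supports.

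**PROPOSITION 10.** *Let $y_1,\dots,y_N\in T$ be distinct, and let $\sigma_i=\pm1$, $g\in G\setminus\{0\}$, $t\in\mathbb R$ and $\eta>0$. Put $D:=\|g\|+|t|$. There are $f,h\in C_0(T)$ such that, for every $i$,*
$$\sigma_if(y_i)=\|f\|=D,\qquad \sigma_i(h-g)(y_i)=\|h-g\|=D+t,$$
*and*
$$\|f-h\|\le\max_i|\sigma_ig(y_i)+t|+\eta.$$

**PROOF.** Choose disjoint neighborhoods of the $y_i$ on which $|g-g(y_i)|\le\eta$. Choose continuous functions $u_i$ with compact supports in these neighborhoods, with $0\le u_i\le1$ and $u_i(y_i)=1$. Set
$$u:=\sum_iu_i,\qquad w:=\sum_i\sigma_iu_i,\qquad f:=Dw,\qquad h:=(D+t)w+ug.$$
Then $h-g=(D+t)w-(1-u)g$. Since $|w|=u\le1$ and $\|g\|\le D+t$, the stated equalities hold. The last estimate follows from $h-f=tw+ug$. ∎

**PROPOSITION 11.** *Let $g\in G\setminus\{0\}$, and let $s$ be a metric selection.*

(a) *If the evaluations at distinct points $y_1,\dots,y_{n+1}$ span $G^*$, then $\|g\|\le\Lambda\max_i|g(y_i)|$.*

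(b) *If $T$ has no isolated points and the evaluations at $y_1,\dots,y_n$ span $G^*$, then $\|g\|\le\operatorname{Lip}(s)\max_i|g(y_i)|$.*

(c) *Let $n=2$, let the evaluations at $y_1,y_2,y_3$ be pairwise independent, and let $g(y_2)=0$. Then*
$$2\|g\|\le L\big(|g(y_1)|+|g(y_3)|\big)$$
*both for $L=\Lambda$ and for $L=\operatorname{Lip}(s)$.*

**PROOF.** Write $\delta_i\in G^*$ for evaluation at $y_i$. For the function $f$ of Proposition 10, the inequality $\|f-p\|\le\|f\|$ shows that
$$\sigma_ip(y_i)\ge0\qquad\text{for all }p\in P_G(f)\text{ and all }i. \tag{13}$$
The same holds for $p\in P_G(h-g)=P_G(h)-g$.

(a) Take a nontrivial relation $\sum c_i\delta_i=0$, and take $\ell\in G^*$ with $\|\ell\|=1$ and $\ell(g)=\|g\|$. Write $-\ell=\sum d_i\delta_i$. By adding a large multiple of the relation, we may assume that $d_ic_i>0$ whenever $c_i\ne0$. Put $\sigma_i:=\operatorname{sgn}d_i$, with $\sigma_i:=1$ if $d_i=0$. Apply Proposition 10 with $t=0$.

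For every $p\in G$,
$$\sum_i|c_i|\sigma_i(h-p)(y_i)=D\sum_i|c_i|.$$
Hence $\operatorname{dist}(h,G)=D$ and $g\in P_G(h)$. For $p\in P_G(f)$, (13) gives $\ell(p)=-\sum|d_i|\sigma_ip(y_i)\le0$, so $\|g-p\|\ge\|g\|$. Consequently,
$$\|g\|\le\mathrm H(P_G(f),P_G(h))\le\Lambda\big(\max_i|g(y_i)|+\eta\big).$$
Now let $\eta\to0$.

(b) Evaluation is a norm-continuous map from $T$ into the finite-dimensional space $G^*$. Since no $y_i$ is isolated, we can choose $n$ further distinct points $y_i'$ with
$$|p(y_i)-p(y_i')|\le\eta\|p\|\qquad\text{for all }p\in G.$$
Apply Proposition 10 to these $2n$ points, with $t=0$, sign $+1$ at $y_i$ and sign $-1$ at $y_i'$.

Let $p$ be either $s(f)$ or $s(h)-g$. Then $\|p\|\le2D$, and (13) gives $p(y_i)\ge0\ge p(y_i')$. Thus $|p(y_i)|\le2D\eta$. Since the $\delta_i$ span $G^*$, it follows that $\|p\|=O(\eta)$ as $\eta\to0$. Therefore $s(h)-s(f)\to g$, while $\|f-h\|\le\max_i|g(y_i)|+O(\eta)$. This proves (b).

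(c) There is a relation $\sum c_i\delta_i=0$ with all three coefficients nonzero. Put $\sigma_i:=\operatorname{sgn}c_i$. Since $g(y_2)=0$, the numbers $\sigma_1g(y_1)$ and $\sigma_3g(y_3)$ have opposite signs. Apply Proposition 10 with $-t$ equal to their mean. Then
$$\|f-h\|\le\tfrac12\big(|g(y_1)|+|g(y_3)|\big)+\eta.$$
Together, (13) and the relation force every $p\in P_G(f)$ to vanish at all three points. So $P_G(f)=\{0\}$, and in the same way $P_G(h)=\{g\}$. Hence $\|g\|\le L\|f-h\|$ for either choice of $L$. Now let $\eta\to0$. ∎

The extremal subspaces are made of trigonometric planes. Equally spaced directions also serve as the rank-two example in [8], and Ogranovich [13] proved their optimality for a related ratio of determinants.

**PROPOSITION 12.** *For $m\ge n\ge2$, there is an $n$-dimensional subspace $G$ of $(\mathbb R^m,\|\cdot\|_\infty)$ with $m(G)=m$, $\Gamma\ge n/(3m)$ and $\Lambda\le6m/n$.*

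**PROOF.** For $t\ge2$, let $G_t$ be $\operatorname{span}\{\cos,\sin\}$ restricted to $\{j\pi/t:0\le j<t\}$. Its $t$ evaluations are pairwise independent.

Let $g(\theta)=A\sin(\theta-\theta_0)$, and write two distinct nodes as $\theta_0+\psi\pm\alpha/2$. Here $\pi/t\le\alpha\le\pi-\pi/t$. The larger of the two values of $|g|$ at these nodes is
$$|A|\big(|\sin\psi|\cos(\alpha/2)+|\cos\psi|\sin(\alpha/2)\big)\ge|A|\sin\frac\pi{2t}\ge\frac{\sqrt2}{t}\|g\|.$$
Thus any two nodes are $(t/\sqrt2)$-norming for $G_t$.

Write $n=2q+r$ with $r\in\{0,1\}$. Split $m-r$ as evenly as possible into integers $t_1,\dots,t_q\ge2$. Since $q\ge n/3$, we have $t_j\le m/q+1\le4m/n$. Let $G$ be the direct sum of the $G_{t_j}$ on disjoint sets, together with one unrestricted coordinate if $r=1$. Then $\dim G=n$ and $m(G)=m$.

A spanning set contains two nodes from each block and the extra coordinate, if there is one. It is therefore $R$-norming with $R:=3m/n$.

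Now let $g\in G$ satisfy $\|f-g\|=d+\epsilon$, where $d=\operatorname{dist}(f,G)$ and $\epsilon>0$. Choose $p\in P_G(f)$ and put $y:=(p-g)/\epsilon$. Lemma 2, with $E$ empty, gives $v\in Q(y)$ with $\|v\|\le R$. We claim that $g+\epsilon v\in P_G(f)$.

At a node where $|y|\le1$, we have $g+\epsilon v=p$. At a node where $y>1$, we have $1\le v\le y$, and so
$$-d\le f-p\le f-g-\epsilon v\le f-g-\epsilon\le d.$$
The case $y<-1$ is symmetric. This proves the claim, so $\operatorname{dist}(g,P_G(f))\le R\epsilon$. Hence $\Gamma\ge1/R$, and (1) gives $\Lambda\le2R$. ∎

The last construction gives the upper bound in Theorem 9. It also shows that $\Lambda$ can be asymptotically optimal while $\Gamma$ is arbitrarily small.

**PROPOSITION 13.** *Let $m\ge6$. Let $(\theta_j)_{j\in\mathbb Z}$ be strictly increasing, with $\theta_0=0$, $\theta_{j+m}=\theta_j+\pi$ and $\theta_{j+2}=\theta_j+2\pi/m$. Let $G=\operatorname{span}\{\cos,\sin\}$ on $T=\{\theta_0,\dots,\theta_{m-1}\}$. Then $m(G)=m$ and*
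$$\Lambda\le\frac2{\sin(2\pi/m)},\qquad \Gamma\le\frac{\sin\theta_1}{\sin(2\pi/m)},\qquad \kappa\ge\frac{\sin(2\pi/m)}{\sin\theta_1}.$$
*Equally spaced nodes are admissible for every $m\ge6$. For even $m$, any value $\theta_1\in(0,2\pi/m)$ is admissible.*

**PROOF.** The space $G$ is a Haar space, so $m(G)=m$ and $P_G$ is single-valued and continuous. By the alternation theorem [1], for every $f$ there are nodes $y_1<y_2<y_3$ and a real number $d$ such that $g=P_G(f)$ satisfies
$$(-1)^i(f-g)(y_i)=d,\qquad i=1,2,3. \tag{14}$$
For fixed nodes, (14) determines $g$ linearly from $f$. It suffices to bound the norms of these finitely many linear maps.

Let $\alpha\le\beta\le\omega$ be the three gaps between the $y_i$ modulo $\pi$. The points $(-1)^i(\cos y_i,\sin y_i)$ form a triangle inscribed in the unit circle, with angles $(\pi-\alpha)/2$, $(\pi-\beta)/2$ and $(\pi-\omega)/2$. Its minimal width is its least altitude, namely
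$$2\cos\frac\beta2\cos\frac\omega2=2\cos\frac\beta2\sin\frac{\alpha+\beta}2\ge\sin(\alpha+\beta)\ge\sin\frac{2\pi}m.$$
The last step uses $2\pi/m\le\alpha+\beta\le2\pi/3$ and $m\ge6$.

For $g=A\cos+B\sin$, the three numbers $(-1)^ig(y_i)$ therefore span an interval of length at least
$$\sqrt{A^2+B^2}\,\sin(2\pi/m)\ge\|g\|\sin(2\pi/m).$$
By (14), this length is at most $2\|f\|$. The bound on $\Lambda$ follows.

Next, let $f$ take the values $1,-1,1$ at $\theta_0,\theta_1,\theta_2$ and vanish elsewhere. Then $P_G(f)=\{0\}$ and $\operatorname{dist}(f,G)=1$. For $g=\sin$ we have $\|f-g\|=1+\sin\theta_1$ and $\|g\|\ge\sin(2\pi/m)$. This gives the bound on $\Gamma$. The function $g/\sin\theta_1$ is a Lagrange fundamental function for the nodes $\theta_0,\theta_1$, which gives the bound on $\kappa$.

Finally, for even $m$ the gaps may alternate between $\theta_1$ and $2\pi/m-\theta_1$. ∎
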